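\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\Z}{\mathbb Z}

\title{The trade-off between queries and perturbation size\\ for black-box attacks on concentrated distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concentration of measure places a typical input within a small distance $r$ of every error set of non-negligible probability. An attacker who only observes labels can find the error by trying all $\Delta$ perturbations of size $r$. This paper studies by what factor the perturbation has to grow when only $Q\leq\Delta$ queries are available and nothing but concentration is assumed. We show that the factor $O(\sqrt{\log\Delta})$ is always attainable with $O(\log^2\Delta)$ queries, and the factor $O(\log\Delta/\log Q)$ with $Q$ non-adaptive queries. For $Q\gtrsim\log^2\Delta$, the smaller of these two factors is optimal up to constants among attacks whose queries stay within any prescribed multiple of $r$ from the input. For attacks that may query anywhere, we prove a lower bound of order $\sqrt{\log\Delta/\log Q}$.
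\end{abstract}

\section{Introduction}

Let $(\X,d,\mu)$ be a finite metric space equipped with a probability distribution. We say that it is \emph{$(r,\theta)$-concentrated} if any two sets of probability at least $\theta$ are at distance at most $r$ from each other. Suppose that $\mu$ is the input distribution of a classifier and that $S$ is the set on which the classifier errs, or outputs a label sought by an attacker. If $\mu(S)\geq\theta$, then all inputs but a fraction $\theta$ can be moved into $S$ by a perturbation of size $r$. This observation underlies several impossibility results for adversarially robust learning \cite{Gi18,FFF18,MDM19}.

The argument does not say how to find the perturbation. Mahloujifar and Mahmoody \cite{MM19} initiated the study of \emph{computational concentration of measure}, in which a nearby point of $S$ must be found through membership queries. Etesami, Mahloujifar and Mahmoody \cite{EMM20} obtained the optimal distance for product distributions under the Hamming metric. They also treated the Gaussian distribution under the $\ell_1$ metric and left other concentrated spaces for future work. Beigi et al.\ \cite{BEMN25} recently settled the Gaussian case under the Euclidean metric and derived results for the cube and the sphere. All these attacks process independent coordinates one at a time, possibly after a change of variables. For a space that is merely known to be concentrated, we are not aware of any guarantee beyond exhaustive search, which takes $\Delta$ queries if the balls of radius $r$ have at most $\Delta$ points.

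In this paper we ask what concentration alone gives to an attacker with $Q\leq\Delta$ queries. Fix the probability of $S$ and the failure probability, and let $Q\gtrsim\log^2\Delta$. We show that every concentrated space admits an attack with perturbations of size $Rr$, where
\begin{equation}\label{eq:intro}
R\asymp\min\left\{\sqrt{\log\Delta},\ \frac{\log\Delta}{\log Q}\right\};
\end{equation}
see Theorems \ref{thm:list} and \ref{thm:adaptive}. For instance, any distribution on $\{0,1\}^n$ that is as concentrated as a product distribution can be attacked with $O(n\log^2n)$ queries by changing $O(n^{3/4}\sqrt{\log n})$ bits, however dependent its coordinates are (Corollary \ref{coro:hamming}).

Theorem \ref{thm:main} shows that \eqref{eq:intro} is the exact worst-case order for attacks whose queries lie within distance $\Lambda r$ of the input, no matter how large $\Lambda$ is chosen in terms of $\Delta$ and $Q$. The trade-off therefore has two phases. Raising the budget from the order of $\log^2\Delta$ to $\exp(\sqrt{\log\Delta})$ gains only a constant factor. Above that level further queries do help, but choosing them adaptively gains only a constant factor. If the restriction on the queries is dropped, we obtain the lower bound $\sqrt{\log\Delta/\log Q}$. It matches \eqref{eq:intro} up to a factor $\sqrt{\log\log\Delta}$ for polylogarithmic budgets and leaves a larger gap for intermediate ones.

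The main tool for the second term in \eqref{eq:intro} is a superposition argument. One perturbation can serve $M$ independent error sets at once and make progress of order $M^{-1/2}$ toward each of them. It carries at most $\log\Delta$ nats in total, so it depends very little on any single set and can be guessed. The first term comes from a Doob transform of a fast mixing chain, from which we remove the moves that cancel each other.

Section \ref{sec:prop} develops the facts about concentrated spaces that we need. Section \ref{sec:main} presents the attacks and the lower bounds. The longer proofs are collected in the appendix.

\paragraph{Notation}
Logarithms are natural. We write $H(\cdot\mid\cdot)$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information, and $t_\pm=\max\{\pm t,0\}$. For a function $f$ on $\X$, its $L^p(\mu)$ norm is $\|f\|_p$, and $f\mu$ is the measure with density $f$. A Markov kernel $K$ acts on measures as $\mu K$ and on functions as $Kf$. The relation $a\lesssim b$ means that $a\leq Cb$ for a constant $C$ depending at most on the parameters $\eps,\delta,\theta$ introduced below, and $a\asymp b$ means that $a\lesssim b\lesssim a$.

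\section{Properties of concentrated spaces}\label{sec:prop}

We work with the following two conditions, where $r>0$, $0<\theta\leq1/6$ and $\Delta\geq3$.
\begin{enumerate}[label={\normalfont[A\arabic*]}]
\item\label{A1} $(\X,d,\mu)$ is $(r,\theta)$-concentrated.
\item\label{A2} Every closed ball of radius $r$ has at most $\Delta$ points.
\end{enumerate}
Both conditions pass to the support of $\mu$, so we assume that every point has positive mass. A Markov kernel $K$ is called \emph{short} if $K(x,y)=0$ whenever $d(x,y)>r$. We set $\tau:=1/(2\sqrt\theta)\geq1$.

The first proposition says that one short step can approximately produce any prescribed change of density.

\begin{proposition}\label{prop:step}
Assume \ref{A1}. To every $B:\X\to\mathbb R$ with $\int B\,d\mu=0$ one can assign a short kernel $K^B$ and a function $\zeta^B$ such that
\[
\mu K^B=\left(1+\frac{B-\zeta^B}{\tau}\right)\mu,\qquad
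\zeta^{-B}=-\zeta^B,\qquad|\zeta^B|\leq|B|,\qquad
\|\zeta^B\|_1\leq\sqrt\theta\,(1+\|B\|_2^2).
\]
\end{proposition}

\begin{proof}
Consider nonnegative matrices $J$ supported on $\{(x,y):d(x,y)\leq r\}$ whose row and column sums satisfy
\[
J_{\rm row}(x)\leq\mu(x)\min\{B_-(x),\tau\},\qquad
J_{\rm col}(y)\leq\mu(y)\min\{B_+(y),\tau\}.
\]
Choose one with the largest total mass $|J|$, making the choices for $B$ and $-B$ transposes of each other. Let $A_-$ and $A_+$ be the sets where the row and the column constraints, respectively, are strict. By maximality no pair in $A_-\times A_+$ is within distance $r$, so one of the two sets has probability less than $\theta$. Summing the constraints outside that set gives
\[
|J|\geq\frac12\|B\|_1-\int(|B|-\tau)_+\,d\mu-\tau\theta
\geq\frac12\|B\|_1-\frac{\|B\|_2^2}{4\tau}-\tau\theta.
\]
Put $K^B(x,y)=J(x,y)/(\tau\mu(x))$ for $y\neq x$, with the remaining probability on $y=x$, and put $\zeta^B=B-(J_{\rm col}-J_{\rm row})/\mu$. The first two claims hold by construction. Moreover, $|\zeta^B|=|B|-(J_{\rm col}+J_{\rm row})/\mu$. Hence $\|\zeta^B\|_1=\|B\|_1-2|J|$, and the last two claims follow.
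\end{proof}

The kernel $K^B$ may depend on all values of $B$, so an attacker cannot compute it. The next result trades speed for a weaker dependence on the target.

\begin{proposition}[Superposition]\label{prop:super}
Assume \ref{A1}--\ref{A2}. Let $S$ be a random subset of $\X$, let $M\in\mathbb N$ and set $h=1/(\tau\sqrt M)$. There are a short kernel $P$ and, for every possible value of $S$, a short kernel $K_S$ and a function $\zeta_S$ such that
\begin{gather}
\mu K_S=\bigl\{1+h(1_S-\mu(S)-\zeta_S)\bigr\}\mu,\qquad
\E\|\zeta_S\|_1\leq(12\theta)^{1/6},\label{eq:drift}\\
\E\bigl[H(K_S(x,\cdot)\mid P(x,\cdot))\bigr]\leq\frac{2\log\Delta}{M}\qquad(x\in\X).\label{eq:info}
\end{gather}
\end{proposition}

\begin{proof}
Let $V_i=(S_i,\sigma_i)$, $i=1,\dots,M$, consist of independent copies of $S$ and independent uniform signs. Set
\[
B=\frac1{\sqrt M}\sum_{i=1}^M\sigma_i\bigl(1_{S_i}-\mu(S_i)\bigr).
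\]
Conditioning on the sets, we see that $\E[B(x)^2]\leq1$ and $\E[B(x)^4]\leq3$ for every $x$. Define
\[
P=\E[K^B],\qquad K_S=\E[K^B\mid V_1=(S,1)],\qquad
\zeta_S=\sqrt M\,\E[\zeta^B\mid V_1=(S,1)].
\]
The identity in \eqref{eq:drift} follows from Proposition \ref{prop:step} by linearity.

Flipping all signs changes $\zeta^B$ into $-\zeta^B$, so $\E[\zeta^B\mid V_i]=\sigma_i\zeta_{S_i}/\sqrt M$. These conditional expectations are centered and independent. Bessel's inequality at each point of $\X$, followed by H\"older's inequality, yields
\[
\E\|\zeta_S\|_2^2\leq\E\|\zeta^B\|_2^2
\leq\bigl(\E\|\zeta^B\|_1\bigr)^{2/3}\bigl(\E\|B\|_4^4\bigr)^{1/3}
\leq(2\sqrt\theta)^{2/3}3^{1/3}=(12\theta)^{1/3}.
\]
This gives the inequality in \eqref{eq:drift}.

Finally, fix $x$ and draw $Y$ from $K^B(x,\cdot)$. The variables $V_i$ are independent and play symmetric roles, while $Y$ takes at most $\Delta$ values. Therefore
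\[
M\,I(V_1;Y)\leq I(V_1,\dots,V_M;Y)\leq\log\Delta.
\]
The quantity $I(V_1;Y)$ is the mean relative entropy of the law of $Y$ given $V_1$ with respect to $P(x,\cdot)$. Keeping only the contribution of $\sigma_1=1$ proves \eqref{eq:info}.
\end{proof}

\begin{rmk}
Dividing information among independent instances is the direct sum method of communication complexity \cite{BJKS04}. Random linear combinations of functions have been used to round relaxations of vertex expansion \cite{LRV13,KLT22}. Here they are applied to transport problems, and the number $M$ of terms is kept as a free parameter.
\end{rmk}

We also need a chain with a large spectral gap. For a set $A$ of vertices in a graph, let $\partial A$ be the set of vertices outside $A$ having a neighbor in $A$.

\begin{proposition}[Kwok, Lau and Tung \cite{KLT22}, Theorem 1.4]\label{prop:klt}
Let $\pi$ be a probability distribution on the vertices of a finite graph with degrees at most $\Delta$, and let $0<\psi\leq1$. Suppose that $\pi(\partial A)\geq\psi\pi(A)$ whenever $\pi(A)\leq1/2$. Then there is a $\pi$-reversible kernel, supported on the edges and the diagonal, with spectral gap at least $c\psi^2/\log\Delta$, where $c>0$ is universal.
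\end{proposition}

\begin{proposition}\label{prop:core}
Assume \ref{A1}--\ref{A2}. There are a set $U$ with $\mu(U)>1-\theta$ and a short kernel $P$ on $U$ that is reversible for $\mu':=\mu(\cdot\mid U)$, satisfies $P(x,x)\geq1/2$ for all $x$, and has spectral gap at least $\lambda:=c/\log\Delta$. Here $c>0$ is universal.
\end{proposition}

\begin{proof}
Join distinct points at distance at most $r$. Let $W$ be maximal under inclusion among the sets with $\mu(W)<\theta$ and $\mu(\partial W)\leq\mu(W)/4$; the empty set is one of them. Put $U=\X\setminus W$.

Suppose that a nonempty $A\subset U$ satisfies $\mu(A)\leq1/2$ and $\mu(U\cap\partial A)\leq\mu(A)/4$. Then $\mu(\partial(A\cup W))\leq\mu(A\cup W)/4$, so maximality forces $\mu(A\cup W)\geq\theta$. The points at distance more than $r$ from $A\cup W$ have probability at least $1-\frac54(\frac12+\theta)\geq\theta$, contradicting \ref{A1}. Hence Proposition \ref{prop:klt} applies to the graph induced on $U$ with $\pi=\mu'$ and $\psi=1/4$. Average the resulting kernel with the identity.
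\end{proof}

The last result of this section provides the spaces used in the lower bounds. For an even integer $L\geq4$ and $0<p\leq1/2$, define a distribution on $\Z_L=\Z/L\Z$ by
\begin{equation}\label{eq:kappa}
\kappa=(1-p)\,\mathrm{Unif}\{-1,0,1\}+p\,\mathrm{Unif}(\Z_L).
\end{equation}
The \emph{$\kappa$-walk} on a finite rooted tree is the random labeling of its vertices in which the root has a uniform label in $\Z_L$ and the increments along the edges have law $\kappa$, all independently.

\begin{theorem}\label{thm:space}
Let $\theta,L,p$ be as above, and let $\Lambda\in\mathbb N$ and $\eta>0$. For all sufficiently large $D$ there is an integer-valued metric $d$ on $\X=\Z_L^D$ with the following properties, where $\mu$ is uniform.
\begin{enumerate}[label={\normalfont(\roman*)}]
\item Conditions \ref{A1}--\ref{A2} hold with $r=1$ and with $\Delta$ equal to
\begin{equation}\label{eq:Delta0}
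\Delta_0:=(2/\theta)^{400L(L+\log(1/p))}.
\end{equation}
\item For every $x$ outside a set of probability $\eta$, the ball of radius $\Lambda$ about $x$ is the vertex set of a tree $\T_x$ rooted at $x$, with at most $\Delta_0^\Lambda$ vertices, in which $z$ has depth $d(x,z)$. If $i$ is uniform on $\{1,\dots,D\}$, the law of the labeling $(z_i)_{z\in\T_x}$ is within total variation distance $\eta$ of the $\kappa$-walk on $\T_x$.
\end{enumerate}
\end{theorem}

\begin{proof}
The construction is given in Appendix \ref{proof:space}.
\end{proof}

\section{Query complexity of black-box attacks}\label{sec:main}

Throughout this section we fix $\eps,\delta\in(0,1/4]$ and
\[
0<\theta\leq\theta_0:=12^{-7}(\eps\delta)^6.
\]
Under Gaussian concentration, $r$ depends on $\theta$ only through a factor $\sqrt{\log(1/\theta)}$, so the small value of $\theta_0$ costs a constant factor compared with $\theta=\min\{\eps,\delta\}$.

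\begin{definition}[Attacks]
An \emph{attack} is a randomized algorithm that knows $(\X,d,\mu)$, receives $x\sim\mu$, makes membership queries to an unknown set $S$, and returns a point $y$. It \emph{succeeds at radius $\varrho$} if
\[
\Pr\bigl(y\in S,\ d(x,y)\leq\varrho\bigr)\geq1-\delta
\quad\text{for every }S\text{ with }\mu(S)\geq\eps.
\]
It has \emph{range} $\Lambda\in[1,\infty]$ if all its queries are within distance $\Lambda r$ of $x$. It is a \emph{list attack} if it chooses all queries before seeing any answer and returns a queried point of $S$ closest to $x$, failing if there is none.
\end{definition}

We count only the queries to $S$. Computation that concerns the space alone is free.

\subsection{Attacks for arbitrary concentrated spaces}

Our first result interpolates between exhaustive search and a constant number of guesses.

\begin{theorem}\label{thm:list}
Assume \ref{A1}--\ref{A2}. There is a universal constant $C$ such that, for every integer $Q\geq C(\eps\delta)^{-4}$, some list attack with $Q$ queries succeeds at radius
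\[
C(\eps\delta)^{-8}\left(1+\frac{\log\Delta}{\log Q}\right)r.
\]
\end{theorem}

The candidates are endpoints of independent random walks with the kernel $P$ of Proposition \ref{prop:super}. The informed kernel $K_S$ reaches $S$ in about $\sqrt M$ steps, each of which has relative entropy about $(\log\Delta)/M$ with respect to $P$. The whole path can therefore be guessed in $\exp(O(\log\Delta/\sqrt M))$ trials. Appendix \ref{proof:list} gives the proof.

For small budgets adaptivity does better. Take $U$, $\mu'$ and $P$ from Proposition \ref{prop:core}, and let $u_t=P^t1_{S\cap U}$. A Bernoulli variable with mean $u_t(z)$ costs one query, since we can run the chain for $t$ steps from $z$ and test the endpoint. Given $T,m\in\mathbb N$, start from $z=x$, giving up if $x\notin U$, and perform the following round for $t=T-1,\dots,0$.
\begin{enumerate}[label=\arabic*.]
\item Run independent walks of length $t+1$ from $z$ until one ends in $S$. Let $z'$ be its position after one step.
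\item Draw $N\sim\mathrm{Bin}(m,u_t(z))$ and $N'\sim1+\mathrm{Bin}(m-1,u_t(z'))$ independently.
\item Replace $z$ by $z'$ with probability $(1-N/N')_+$.
\end{enumerate}
The output is the final value of $z$.

\begin{theorem}\label{thm:adaptive}
Assume \ref{A1}--\ref{A2} and put $l=\log(1/(\eps\delta))$. There are a universal constant $C$ and a choice of $T$ and $m$ for which the above attack, stopped after $C(\eps\delta)^{-1}l^2\log^2\Delta$ queries, has range $Cl\log\Delta$ and succeeds at radius
\[
C\delta^{-1}l\sqrt{\log\Delta}\;r.
\]
\end{theorem}

The analysis is carried out in Appendix \ref{proof:adaptive}.

\begin{rmk}
Always moving to $z'$ would produce the chain conditioned to end in $S$, the discrete analogue of F\"ollmer's process \cite{Fo86}. Its path can have length $T\asymp\log\Delta$. Step 3 removes a symmetric part of the probability flux, which preserves the marginal laws and leaves about $\sqrt T$ moves. Bounding transport cost by the entropy spent along such an interpolation goes back to \cite{OV00,Le13}. The size-biased estimate in Step 2 keeps the marginals exact, as in the pseudo-marginal method \cite{AR09}.
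\end{rmk}

A Hamming ball of integer radius $r\geq1$ in $\mathcal A^n$ has at most $(n|\mathcal A|)^r$ points. Theorem \ref{thm:adaptive} thus has the following consequence.

\begin{corollary}\label{coro:hamming}
Let $\mathcal A$ be an alphabet of size polynomial in $n$. Let $\mu$ be any distribution on $\mathcal A^n$ that is $(r,\theta)$-concentrated in the Hamming metric with $r=O(\sqrt n)$. For fixed $\eps$ and $\delta$, there is an attack with $O(n\log^2n)$ queries that succeeds at radius $O(n^{3/4}\sqrt{\log n})$.
\end{corollary}

\begin{rmk}[Comparison to \cite{EMM20,BEMN25}]
These works lose only a constant factor in the radius and run in polynomial time, but they rely on a product distribution. Theorem 3.2 in \cite{EMM20} also covers dependent processes, in a model where later coordinates are sampled after earlier ones have been altered. That model does not control the distance to a given input. Our results need no independence and no structure on the metric. On the other hand, they do not bound the time needed to construct the kernels. Once a sampler for the kernel of Proposition \ref{prop:core} is available, the adaptive attack calls it $O(\log^3\Delta)$ times for fixed $\eps,\delta$, and the same kernel serves all classifiers.
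\end{rmk}

\subsection{Optimality of the trade-off}

Let $R_\Lambda(\Delta,Q)$ be the infimum of all $R$ such that every space satisfying \ref{A1}--\ref{A2} admits an attack with range $\Lambda$ and at most $Q$ queries that succeeds at radius $Rr$. Define $R_{\rm list}(\Delta,Q)$ in the same way using list attacks.

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $\eps,\delta,\theta$, for which the following statements hold.
\begin{enumerate}[label={\normalfont(\alph*)}]
\item If $C\leq Q\leq\Delta$, then
\[
R_{\rm list}(\Delta,Q)\asymp\frac{\log\Delta}{\log Q}.
\]
\item If $C\log^2\Delta\leq Q\leq\Delta$ and $C\log\Delta\leq\Lambda<\infty$, then, uniformly in $\Lambda$,
\[
R_\Lambda(\Delta,Q)\asymp\min\left\{\sqrt{\log\Delta},\ \frac{\log\Delta}{\log Q}\right\}.
\]
\item If $C\log^2\Delta\leq Q\leq\Delta$, then
\[
\sqrt{\frac{\log\Delta}{\log Q}}\lesssim R_\infty(\Delta,Q)\lesssim\min\left\{\sqrt{\log\Delta},\ \frac{\log\Delta}{\log Q}\right\}.
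\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{proof:main}. In each of the three settings, a bounded loss in the radius is possible exactly when $Q=\Delta^{\Omega(1)}$. The two terms in (b) correspond to the two terms $L^2$ and $L\log(1/p)$ in \eqref{eq:Delta0}, which arise from the small steps and the rare jumps in \eqref{eq:kappa}.

\begin{rmk}[Comparison to the lower bounds in \cite{EMM20}]
Section 6 of \cite{EMM20} gives exponential lower bounds on product spaces for non-adaptive algorithms, and for algorithms that query only points as close to $x$ as an acceptable output. Their own attack shows that these restrictions are essential there. Part (b) allows adaptive queries at distances arbitrarily larger than the output radius, and part (c) imposes no restriction.
\end{rmk}

\begin{rmk}[Remaining gaps]
We do not know the exact order of $R_\infty$. The proof of (b) hides a coordinate $i$ of $\Z_L^D$, and it does not extend to $\Lambda=\infty$ because a distant query can encode an arbitrary Boolean function of $i$. We also do not determine $R_\Lambda$ for budgets below the order of $\log^2\Delta$. Finally, the dimension $D$ in Theorem \ref{thm:space} is very large. Our lower bounds thus concern the number $\Delta$ of perturbations, and they do not show that Corollary \ref{coro:hamming} is sharp.
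\end{rmk}

\appendix
\section{Additional proofs}

\subsection{Proof of Theorem \ref{thm:space}}\label{proof:space}

Let $u$ be the uniform distribution on $\Z_L$, let $\omega(a,b)=\kappa(b-a)/L$, and put
\[
\Gamma=192L(L+\log(1/p)).
\]
The distribution $\omega$ is symmetric and has marginals $u$. We need a reverse hypercontractive estimate for it (cf.\ \cite{MOS13}) that is only logarithmic in $1/p$. We use the formulation of such estimates through couplings \cite{BN16} and the tensorization argument of Marton \cite{Ma86}.

\begin{lemma}\label{lem:coupling}
Any two distributions $\alpha,\beta$ on $\Z_L$ have a coupling $\pi$ such that
\[
H(\pi\mid\omega)\leq\Gamma\{H(\alpha\mid u)+H(\beta\mid u)\}.
\]
\end{lemma}

\begin{proof}
Let $s=\sum_a(|\alpha(a)-1/L|+|\beta(a)-1/L|)$. Pinsker's inequality gives $H(\alpha\mid u)+H(\beta\mid u)\geq s^2/4$, so it suffices to achieve $H(\pi\mid\omega)\leq\Gamma s^2/4$.

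\textbf{Case 1:} $s\leq1/(12L)$. For $0\leq a<L$ put $\varphi(a)=\sum_{b=0}^a(\alpha(b)-\beta(b))$, so that $\varphi(L-1)=0$. Obtain $\pi$ from $\omega$ by adding $\varphi(a)$ to the entry $(a,a+1)$ and $\alpha(a)-1/L-\varphi(a)$ to the entry $(a,a)$. The row sums become $\alpha$ and the column sums become $\beta$. Each of these $2L$ entries of $\omega$ is at least $1/(6L)$ and changes by at most $2s$. Hence $\pi\geq0$, and
\[
H(\pi\mid\omega)\leq\sum\frac{(\pi-\omega)^2}{\omega}\leq48L^2s^2.
\]

\textbf{Case 2:} $s>1/(12L)$. The measure
\[
\pi_0(a,b)=\omega(a,b)\min\{1,L\alpha(a)\}\min\{1,L\beta(b)\}
\]
has marginals dominated by $\alpha$ and $\beta$, and its mass is at least $1-s/2$. Complete it to a coupling $\pi$ by coupling the leftover marginals arbitrarily. Since $\pi_0\leq\omega$, we have $\sum(\pi-\omega)_+\leq s/2$. At entries with $\pi>\omega$, the bound $\omega\geq p/L^2$ gives
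\[
\pi\log\frac\pi\omega=(\pi-\omega)\log\frac\pi\omega+\omega\log\frac\pi\omega
\leq(\pi-\omega)\left(\log\frac{L^2}p+1\right).
\]
The other entries contribute nonpositive terms. As $s/2\leq6Ls^2$, we conclude that $H(\pi\mid\omega)\leq6L(1+\log(L^2/p))s^2\leq\Gamma s^2/4$.
\end{proof}

\begin{lemma}\label{lem:reverse}
For every $D$ and all nonempty $A,B\subset\Z_L^D$, we have $\omega^{\otimes D}(A\times B)\geq(\mu(A)\mu(B))^\Gamma$.
\end{lemma}

\begin{proof}
Couple $x\sim\mu(\cdot\mid A)$ and $y\sim\mu(\cdot\mid B)$ one coordinate at a time. At step $i$, apply Lemma \ref{lem:coupling} to the law of $x_i$ given $x_1,\dots,x_{i-1}$ and the law of $y_i$ given $y_1,\dots,y_{i-1}$. By the chain rule, the resulting coupling $\pi$ satisfies
\[
H(\pi\mid\omega^{\otimes D})\leq\Gamma\log\frac1{\mu(A)\mu(B)}.
\]
Since $\pi(A\times B)=1$, the left side is at least $-\log\omega^{\otimes D}(A\times B)$.
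\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:space}]
Let $n=L^D$ and $w=\lceil2(2/\theta)^{2\Gamma}\rceil$. Form a multigraph on $\X$ from $wn$ independent pairs with law $\omega^{\otimes D}$. Call a vertex heavy if its degree exceeds $4w/\theta$, and delete all edges at heavy vertices. Let $d$ be the path distance in the remaining graph, with distance $n$ between different components. We take $D$ so large that $n>\Lambda$. Unit balls have at most $1+4w/\theta\leq(2/\theta)^{2\Gamma+3}\leq\Delta_0$ points.

By Lemma \ref{lem:reverse}, a given product $A\times B$ with $\mu(A),\mu(B)\geq\theta/2$ contains no sampled pair with probability at most $e^{-2n}$. There are at most $4^n$ such products, so with probability tending to one as $D\to\infty$ each of them contains a sampled pair. The average degree is $2w$, so the heavy vertices have probability at most $\theta/2$. Removing them from two sets of probability at least $\theta$ therefore leaves two sets at distance at most one. This proves (i).

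For (ii), fix a rooted tree $\T$ with $k$ edges. Call a family $(z^v)_{v\in\T}$ of points of $\X$ \emph{atypical} if the empirical distribution of the $D$ labelings $(z^v_i)_{v\in\T}$ is at total variation distance more than $\eta$ from the $\kappa$-walk. There are at most $(2wn)^k$ ways to assign distinct samples, with orientations, to the edges of $\T$. The expected number of atypical copies of $\T$ in the multigraph is thus at most
\[
(2wn)^k\sum_{(z^v)\ \text{atypical}}\ \prod_{vv'\in\T}\frac{\kappa^{\otimes D}(z^{v'}-z^v)}{n}
=n(2w)^kq_D,
\]
where the product is over the edges of $\T$, and $q_D$ is the probability that $D$ independent $\kappa$-walks on $\T$ form an atypical family. The law of large numbers gives $q_D\to0$.

Neither $w$ nor the number of rooted trees with at most $\Delta_0^\Lambda$ vertices depends on $D$. By Markov's inequality, with probability tending to one, at most $\eta n$ points are roots of an atypical copy of any such tree. For every other $x$, a breadth-first spanning tree of the ball of radius $\Lambda$ has the properties in (ii).
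\end{proof}

\subsection{Proof of Theorem \ref{thm:list}}\label{proof:list}

Condition \ref{A1} becomes weaker as $\theta$ grows, so we may take $\theta=\theta_0$. There are finitely many sets $S$ and finitely many deterministic list attacks with $Q$ queries. By the minimax theorem, it is enough to fix a distribution on the sets with $\mu(S)\geq\eps$ and to find an attack whose average success probability is at least $1-\delta$. Apply Proposition \ref{prop:super} to this distribution with
\[
M=\left\lceil\frac{48\tau\log\Delta}{\eps\delta\log Q}\right\rceil^2,
\qquad\text{and set}\quad
\ell=\left\lceil\frac{12}{h\eps\delta}\right\rceil.
\]
The attack generates its $Q$ candidates independently. For each one, it draws $k$ uniformly from $\{0,\dots,\ell-1\}$ and runs $P$ for $k$ steps from $x$. Since $\ell-1\leq12\tau\sqrt M/(\eps\delta)$ and $\tau$ is a constant multiple of $(\eps\delta)^{-3}$, all candidates lie within the claimed radius.

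\textbf{Step 1: an informed walk.} Fix $S$, put $a=\mu(S)$, and define the measures
\[
\nu=\frac{\mu}{ha},\qquad\mu_S=\frac{1_S\mu}{a},\qquad
\bar\nu=\nu+\mu_S+\frac{|\zeta_S|\mu}{a}.
\]
Dividing the identity in \eqref{eq:drift} by $ha$ gives
\begin{equation}\label{eq:balance}
\mu+\nu K_S\leq\bar\nu.
\end{equation}
Start a walk from $X_0\sim\mu$. When it is at $z$, it takes a step according to $K_S$ with probability $\nu(z)/\bar\nu(z)$, \emph{halts} with probability $\mu_S(z)/\bar\nu(z)$, and \emph{aborts} otherwise. Let $N$ be the number of steps taken.

Let $v_k(z)$ be the expected number of visits to $z$ at times $0,\dots,k$. Then $v_0=\mu$ and $v_{k+1}=\mu+(v_k\nu/\bar\nu)K_S$. By \eqref{eq:balance} and induction, $v_k\leq\bar\nu$ for all $k$. Thus the expected number of steps taken from $z$ is at most $\nu(z)$, and the probability of aborting is at most $\|\zeta_S\|_1/a$. In particular, $\E[N\mid S]\leq1/(ha)$. Averaging over $S$, we obtain
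\begin{equation}\label{eq:bad}
\Pr(\text{abort})\leq\frac{(12\theta)^{1/6}}\eps=\frac\delta{12},
\qquad\Pr(N\geq\ell)\leq\frac1{h\eps\ell}\leq\frac\delta{12}.
\end{equation}

\textbf{Step 2: the likelihood ratio.} Define
\[
Z=\sum_{k<N}\log\frac{K_S(X_k,X_{k+1})}{P(X_k,X_{k+1})}.
\]
The summands take finitely many finite values and $\E N<\infty$. Conditioning before each step and using \eqref{eq:info}, we get
\[
\E Z\leq\E\sum_z\nu(z)H(K_S(z,\cdot)\mid P(z,\cdot))
\leq\frac{2\log\Delta}{h\eps M}=\frac{2\tau\log\Delta}{\eps\sqrt M}\leq\frac{\delta\log Q}{24}.
\]
The partial products of the ratios $P/K_S$ along the walk form a nonnegative supermartingale, so $\E e^{-Z}\leq1$. Hence the nonnegative variable $Z+e^{-Z}-1$ has mean at most $\E Z$, and Markov's inequality gives
\[
\Pr\left(Z>1+\tfrac12\log Q\right)\leq\frac\delta{12}.
\]
Let $G$ be the event that the walk halts, $N<\ell$, and $Z\leq1+\frac12\log Q$. In view of \eqref{eq:bad}, $\Pr(G)\geq1-\delta/4$. Therefore, with probability at least $1-\delta/2$ over $(S,x)$,
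\begin{equation}\label{eq:half}
\Pr(G\mid S,X_0=x)\geq1/2.
\end{equation}

\textbf{Step 3: guessing the path.} We use the change of measure familiar from importance sampling (see e.g.\ \cite{CD18}). The probability of halting at a visit to $z$ is at most $\mu_S(z)/\nu(z)=h1_S(z)$. Along a path in $G$, the product of the $K_S$-transition probabilities is at most $e\sqrt Q$ times the corresponding product for $P$. Summing over paths yields
\[
\Pr(G\mid S,X_0=x)\leq eh\sqrt Q\sum_{k<\ell}P^k1_S(x).
\]
Under \eqref{eq:half}, each candidate is thus in $S$ with probability at least $1/(2eh\ell\sqrt Q)$. Since $h\ell\leq13/(\eps\delta)$, all $Q$ candidates miss $S$ with probability at most $\exp(-\eps\delta\sqrt Q/(26e))$. This is at most $\delta/2$ when $Q\geq C(\eps\delta)^{-4}$ with $C$ large enough. \qed

\subsection{Proof of Theorem \ref{thm:adaptive}}\label{proof:adaptive}

All sums in this proof run over $U$. Put $a=\mu'(S)\geq\eps/2$ and $f_t=u_t/a$, and choose
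\[
T=\left\lceil\lambda^{-1}\log\frac8{\eps\delta}\right\rceil,\qquad m=\left\lceil\frac{2T}\eps\right\rceil.
\]
Every query lies within distance $2Tr$ of $x$. The kernel $P$ has nonnegative eigenvalues and spectral gap at least $\lambda$, so the total variation distance between $f_T\mu'$ and $\mu$ is at most $\frac12e^{-\lambda T}a^{-1/2}+\theta\leq\delta/4$. It therefore suffices to show that the attack fails with probability at most $\delta/2$ when started from $f_T\mu'$. We first ignore the limit on the number of queries.

\textbf{Step 1: marginal laws.} Suppose that the current point has law $f_{t+1}\mu'$ at the start of round $t$. The proposal has conditional law $P(z,z')u_t(z')/u_{t+1}(z)$. If $W\sim\mathrm{Bin}(m,q)$ and $W'\sim1+\mathrm{Bin}(m-1,q)$, size biasing gives
\[
mq\,\E(1-k/W')_+=\E(W-k)_+\qquad(k\geq0).
\]
Hence, for $z\neq z'$, the probability of being at $z$ and moving to $z'$ is
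\begin{equation}\label{eq:flux}
J_t(z,z')=\frac1a\mu'(z)P(z,z')\E\bigl(\hat u(z')-\hat u(z)\bigr)_+,
\end{equation}
where the variables $m\hat u(z)\sim\mathrm{Bin}(m,u_t(z))$ are independent. This remains valid when $u_{t+1}(z)=0$, because both sides vanish. By reversibility,
\[
J_t(z,z')-J_t(z',z)=\mu'(z)P(z,z')\bigl(f_t(z')-f_t(z)\bigr).
\]
Summing over $z'$ shows that the net mass leaving $z$ is $\mu'(z)(f_{t+1}(z)-f_t(z))$. The law after the round is therefore $f_t\mu'$. By induction the output has law $f_0\mu'$, which is supported on $S$.

\textbf{Step 2: number of moves.} Write $H_t=H(f_t\mu'\mid\mu')$, so that $H_0=\log(1/a)$. The relative entropy of the distribution $\mu'(z)P(z,z')f_t(z')$ with respect to $\mu'(z)P(z,z')f_{t+1}(z)$ equals $H_t-H_{t+1}$. The triangle inequality and $1-P(z,z)\leq P(z,z)$, followed by Pinsker's inequality, give
\begin{align*}
\sum_{z\neq z'}\mu'(z)P(z,z')|f_t(z')-f_t(z)|
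&\leq\sum_{z,z'}\mu'(z)P(z,z')|f_t(z')-f_{t+1}(z)|\\
&\leq\sqrt{2(H_t-H_{t+1})}.
\end{align*}
Also, $\E|\hat u(z)-u_t(z)|\leq\sqrt{u_t(z)/m}$, and the $\mu'$-average of this bound is at most $\sqrt{a/m}$. Symmetrizing \eqref{eq:flux}, we obtain
\[
\sum_{z\neq z'}J_t(z,z')\leq\sqrt{\frac{H_t-H_{t+1}}2}+\frac1{\sqrt{am}}.
\]
By the Cauchy--Schwarz inequality and $am\geq T$, the expected total number of moves is at most $\sqrt{T\log(2/\eps)}+\sqrt T$. Each move has length at most $r$.

\textbf{Step 3: number of queries.} Generating the proposal in round $t$ takes on average
\[
\sum_{z:\,u_{t+1}(z)>0}\frac{\mu'(z)f_{t+1}(z)}{u_{t+1}(z)}\leq\frac1a
\]
queries, and the two binomial variables take fewer than $2m$. The expected total is at most $T(2/\eps+2m)$.

By Markov's inequality, with probability at least $1-\delta/2$ neither the number of moves nor the number of queries exceeds $4/\delta$ times its bound. As $T$ is at most a universal multiple of $l\log\Delta$, the theorem follows. \qed

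\subsection{Proof of Theorem \ref{thm:main}}\label{proof:main}

The upper bounds follow from Theorems \ref{thm:list} and \ref{thm:adaptive}, since both attacks have range $\lesssim\log\Delta$. The uniform distribution on two points at distance $r$ shows that all three quantities are at least $1$. We may therefore assume that the claimed lower bounds exceed a large constant. In each case we exhibit a random set $S$ with $\mu(S)\geq1/2$ on which every attack has average success probability less than $3/4$. Conditioning on its randomness, we may take the attack to be deterministic.

\begin{proof}[Proof of the lower bounds in {\rm(a)} and {\rm(b)}]
Let $R\in\mathbb N$ and set
\[
s=\begin{cases}
\min\bigl\{R,\lceil\sqrt{2R\log(32Q)}\rceil\bigr\}&\text{in case (a)},\\
R&\text{in case (b)},
\end{cases}
\qquad L=32s,\qquad p=\frac1{16R(Q+1)}.
\]
In case (a), queries at distance more than $R$ do not affect success at radius $R$, so we discard them and put $\Lambda=R$. In case (b), we enlarge $\Lambda$ to an integer that is at least $R$. Take the space of Theorem \ref{thm:space} with $\eta=1/100$. Choose $i$ uniformly from $\{1,\dots,D\}$ and let
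\[
S=\{z:z_i\in\{0,\dots,L/2-1\}\}.
\]
Given $x$, the answers to the queries and the success of the attack depend only on the labels $z_i$ in the ball of radius $\Lambda$. At a cost of $2\eta$ in probability, we may assume that these labels form a $\kappa$-walk on $\T_x$. We generate each increment by drawing a \emph{small value} uniformly from $\{-1,0,1\}$ and then \emph{marking} the edge with probability $p$. On a marked edge the small value is replaced by a uniform element of $\Z_L$.

Treat the output as one more query if it has depth at most $R$. At each query, reveal the increments and marks on the whole path from the root to the queried point. A query reveals at most $R$ new edges among those within depth $R$, and each of them is marked with probability $p$ given the past. The probability that any of these edges is marked is thus at most $(Q+1)Rp=1/16$.

Outside this event, the label of an output within distance $R$ differs from the root label by a sum of at most $R$ small values. If $s=R$, this sum has absolute value at most $s$. If $s<R$, we are in case (a), where the $Q$ paths are fixed in advance. Hoeffding's inequality then shows that all $Q$ sums have absolute value at most $s$, except with probability $2Qe^{-s^2/(2R)}\leq1/16$.

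On the remaining event, success requires the root label to be within cyclic distance $s$ of $\{0,\dots,L/2-1\}$, which has probability $1/2+2s/L$. Altogether, the success probability at radius $R$ is at most
\[
\frac12+\frac3{16}+2\eta<\frac34.
\]

It remains to ensure that $\Delta_0\leq\Delta$. By \eqref{eq:Delta0},
\[
\log\Delta_0\lesssim s^2+s\log R+s\log Q.
\]
In case (a), we have $s\leq R$, $s\lesssim\sqrt{R\log Q}$ and $\log R\lesssim\sqrt R$, so the right side is $\lesssim R\log Q$. In case (b), it is $\lesssim R^2+R\log Q$. Hence we may take $R$ to be the integer part of a small constant multiple of the claimed bound. The constant does not depend on $\Lambda$, which affects only $D$.
\end{proof}

For part (c) we use a set whose membership queries are linear measurements of a Gaussian vector. The next lemma bounds what such measurements can locate. See \cite{ACD13} for related limitations of adaptive sensing.

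\begin{lemma}\label{lem:gauss}
Let $g$ be a standard Gaussian vector, and let $a_1,\dots,a_M$ be vectors whose Gram matrix has operator norm at most $1$. Suppose that an index $J$ is chosen on the basis of $Q$ adaptively selected linear measurements of $g$. Then
\[
\E|\langle g,a_J\rangle|\leq3+\sqrt{2\log\bigl(1+2Q\log(2M)\bigr)}.
\]
\end{lemma}

\begin{proof}
After Gram--Schmidt orthogonalization, and enlarging the dimension if necessary, we may assume that the measurement vectors $v_1,\dots,v_Q$ are orthonormal. Then $\gamma_t=\langle g,v_t\rangle$ is standard Gaussian given the earlier answers, which determine $v_t$. Put
\[
Z_j=\sum_{t=1}^Q\langle a_j,v_t\rangle\gamma_t.
\]
Given all answers, $\langle g,a_J\rangle-Z_J$ is a centered Gaussian variable with variance at most $1$. Hence $\E|\langle g,a_J\rangle|\leq1+\E\max_j|Z_j|$.

Let $b=1/\log(2M)$, and let $t_j$ be the first $t$ such that $\sum_{k\leq t}\langle a_j,v_k\rangle^2>b$, with $t_j=\infty$ if there is none. Whether $t_j\leq t$ is known before $\gamma_t$ is observed. Write $Z_j=Z_j'+Z_j''$, where the two parts collect the terms with $t<t_j$ and $t\geq t_j$, respectively.

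The exponential martingale gives $\E e^{\xi Z_j'}\leq e^{b\xi^2/2}$ for all real $\xi$. Therefore $\E\max_j|Z_j'|\leq\sqrt{2b\log(2M)}=\sqrt2$.

The assumption on the Gram matrix gives $\sum_j\sum_t\langle a_j,v_t\rangle^2\leq Q$, so at most $Q/b$ indices have $t_j<\infty$. Conditioning on the answers before time $t_j$ and using $|a_j|\leq1$, we find that $\E[1_{\{t_j<\infty\}}e^{\xi|Z_j''|}]\leq2e^{\xi^2/2}\Pr(t_j<\infty)$. Consequently,
\[
\E\exp\bigl(\xi\max_j|Z_j''|\bigr)\leq(1+2Q/b)e^{\xi^2/2}\qquad(\xi>0).
\]
Jensen's inequality and optimization in $\xi$ give $\E\max_j|Z_j''|\leq\sqrt{2\log(1+2Q/b)}$. Adding the three bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of the lower bound in {\rm(c)}]
Put $p=L^{-2}$ and let $L$ be the largest even integer for which $\Delta_0\leq\Delta$, so that $L\asymp\sqrt{\log\Delta}$. Let $R=\lfloor cL/\sqrt{\log Q}\rfloor\geq1$, where $c>0$ is a small constant. Write $\chi(k)=\exp(2\pi\sqrt{-1}\,k/L)$ and
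\[
\rho=\int\chi\,d\kappa=(1-p)\frac{1+2\cos(2\pi/L)}3,\qquad\text{so that}\quad0<1-\rho\leq\frac{15}{L^2}.
\]
Take the space of Theorem \ref{thm:space} with $\Lambda=R$ and $\eta=\min\{1/100,(1-\rho^2)/(8\Delta^R)\}$. Regard $\Phi(z)=D^{-1/2}(\chi(z_i))_{i=1}^D$ as a unit vector in $\mathbb R^{2D}$. For a standard Gaussian vector $g$, define
\[
F(z)=\langle g,\Phi(z)\rangle,\qquad S=\{z:F(z)\geq0\}.
\]
Adding $L/2$ to every coordinate changes the sign of $F$, so $\mu(S)\geq1/2$. A membership query at any point of $\X$ can be answered from one linear measurement of $g$.

Fix $x$ as in Theorem \ref{thm:space}(ii). To the edge of $\T_x$ from a parent $z$ to its child $z'$, attach the vector $\Phi(z')-\rho\Phi(z)$. Under the $\kappa$-walk, the variables $\chi(z'_i)-\rho\chi(z_i)$ are martingale differences when the edges are ordered by depth. They are therefore orthogonal, and each has second absolute moment $1-\rho^2$ and modulus at most $2$. Hence every entry of the Gram matrix of the edge vectors is within $8\eta$ of the corresponding entry of $(1-\rho^2)$ times the identity. There are at most $\Delta^R$ edges, so its operator norm is at most $2(1-\rho^2)\leq(8/L)^2$.

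If the output $y$ has depth $k\leq R$ and $a_1,\dots,a_k$ are the edge vectors along its path, then
\[
F(y)\leq\rho^kF(x)+\Sigma,\qquad\Sigma:=\sum_{j=1}^k|\langle g,a_j\rangle|.
\]
Set $\Sigma=0$ if $d(x,y)>R$. Apply Lemma \ref{lem:gauss} to the edge vectors multiplied by $L/8$, once for each position on the path. Since $\log(2\Delta^R)\lesssim\log^2\Delta\lesssim Q$, we obtain
\[
\E\Sigma\lesssim\frac RL\sqrt{\log Q}\leq c.
\]
For small $c$ we have $\rho^R\geq1/2$ and $\Pr(\Sigma\geq1/16)\leq1/10$. Success at radius $R$ then requires $F(x)>-1/8$ or $\Sigma\geq1/16$. As $F(x)$ is standard Gaussian, the first event has probability at most $0.55$. The success probability is thus at most $\eta+0.55+0.1<3/4$.
\end{proof}

\end{document}
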